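\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\dG}{d_{\rm G}}
\newcommand{\dd}{\,d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}

\title[A threshold at half the dimension]{Optimal Gaussian Approximation by
Marginals of Convex Bodies: A Threshold at Half the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

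\begin{document}

\begin{abstract}
We study how far the Gaussian approximation error for marginals of the
Euclidean ball can be reduced when both the convex body in $\R^n$ and the
subspace may be chosen freely. Let $\delta(n,m)$, for $m<n$, be the infimum
of the total variation distances between $m$-dimensional marginals and
Gaussian laws. When $(n-2m)/\sqrt n\to\infty$, we find its asymptotic value,
including the constant. For $m=1$ and $N=n-1$, the order $N^{-1}$ of the ball
improves to $(0.971\ldots+o(1))N^{-5/2}e^{-N/2}$, and no further. When
$m/n\to\alpha\in[1/2,1]$, we show that $\delta(n,m)$ tends to the total
variation distance between $\cN(0,1)$ and $\cN(0,2-2\alpha)$.

The same threshold appears if one only asks that every one-dimensional
marginal within the subspace be close to some Gaussian law. For fixed
$\eps\in(0,1/2)$ and large $n$, the optimal error is then exponentially small
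in dimension $\lfloor(1/2-\eps)n\rfloor$, but lies between
$n^{-C\eps^{-5}}$ and $n^{-c\eps^{-1/5}}$ in dimension
$\lfloor(1/2+\eps)n\rfloor$. This last lower bound uses the recently proved
Kannan--Lov\'asz--Simonovits inequality.
\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be uniformly distributed on a convex body $K\subset\R^n$, and let $E$
be a subspace of dimension $m<n$. Put $N=n-m$. The orthogonal projection
$P_EX$ has density
\[
f_{K,E}(x)=\frac{\Vol_N\bigl(K\cap(x+E^\perp)\bigr)}{\Vol_n(K)},
\qquad x\in E.
\]
A nearly Gaussian marginal thus corresponds to a family of parallel sections
whose volumes have a nearly Gaussian profile.

By Klartag's central limit theorem \cite{K07}, every high-dimensional convex
body has such marginals. Pointwise estimates for $m\le n^c$ are due to Eldan
and Klartag \cite{EK}. More recently, Klartag \cite{K26} obtained the rate
$O(1/n)$ in Kolmogorov distance for typical one-dimensional marginals, an
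order attained by the cube. For the Euclidean ball, Brehm and Voigt \cite{BV}
bounded the total variation error by $Cm/n$. Chen and Huang \cite{CH} showed
that this order is sharp when $m=1$: the distance to the Gaussian law of the
same variance is asymptotic to $0.350\ldots/N$.

These sharpness statements concern particular bodies. Here we look for the
limitations that hold for all of them. For a random vector $Y$, let $\dG(Y)$
be the infimum of the total variation distances from its law to Gaussian laws
with arbitrary mean and covariance. Define
\[
\delta(n,m):=\inf_{K,E}\dG(P_EX),
\qquad
\Delta(n,m):=\inf_{K,E}\ \sup_{\theta\in E\cap S^{n-1}}\dG(\ip X\theta),
\]
where $K$ ranges over convex bodies in $\R^n$ and $E$ over $m$-dimensional
subspaces. Then $\Delta(n,m)\le\delta(n,m)$. In the definition of $\Delta$ we
also allow $m=n$.

If $(n-2m)/\sqrt n\to\infty$, Theorem~\ref{thm:below} gives
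\begin{equation}\label{eq:i1}
\delta(n,m)\sim C_*\,\frac{n-m}{(n-2m)^3}\,\P(\chi_m^2\ge n-m),
\qquad C_*\approx1.217,
\end{equation}
with $C_*$ defined in \eqref{eq:Cstar}. This is exponentially small when
$\limsup m/n<1/2$. In the one-dimensional setting of \cite{CH}, it becomes
\[
\delta(n,1)\sim C_*\sqrt{2/\pi}\;N^{-5/2}e^{-N/2}.
\]
If instead $m/n\to\alpha\in[1/2,1]$, Theorem~\ref{thm:above} gives
\begin{equation}\label{eq:i2}
\delta(n,m)\longrightarrow\dTV\bigl(\cN(0,1),\cN(0,2-2\alpha)\bigr).
\end{equation}
In particular, the limit is positive exactly when $\alpha>1/2$.

A measure can be far from Gaussian while all of its one-dimensional marginals
are very close to Gaussian, so \eqref{eq:i2} does not settle the size of
$\Delta$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that there are
absolute constants $c,C>0$ such that, for $0<\eps\le1/2$ and $n\ge n_0(\eps)$,
\begin{equation}\label{eq:i3}
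n^{-C\eps^{-5}}
\le\Delta\bigl(n,\lfloor(\tfrac12+\eps)n\rfloor\bigr)
\le n^{-c\eps^{-1/5}}.
\end{equation}
Hence $\Delta$ changes from exponential to polynomial size at $m/n=1/2$, and
the polynomial exponent diverges as the threshold is approached from above.

Among the earlier results we know, the closest to \eqref{eq:i2} is the sharp
bound of Fradelizi, Li, and Madiman \cite[Corollary~5.4]{FLM}, which rests on
a theorem of Borell. It bounds the variance of $\log f_{K,E}(P_EX)$ by
$\sum_{i=1}^m(1+i/N)^{-2}\le mN/n$, whereas the Gaussian value is $m/2$. One
can deduce from it that $\delta(n,m)$ stays away from zero when $\alpha>1/2$.
The conical profiles that are extremal there also attain the limit in
\eqref{eq:i2}. We prove \eqref{eq:i1} and \eqref{eq:i2} by symmetrization and
one-dimensional comparison arguments.

Symmetrization is not available for $\Delta$. For the lower bound in
\eqref{eq:i3}, we add Gaussian noise of large variance to $P_EX$, and then
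show that closeness to the Gaussian survives the removal of most of the noise.
The starting point is the monotonicity of Rayleigh quotients under the heat
flow, due to Klartag and Putterman \cite{KP}. By itself it allows an
exponential loss. Bizeul and Klartag \cite{BiK} gave a stronger monotonicity,
along the Ornstein--Uhlenbeck flow, for strongly log-concave measures. We
obtain a substitute for it, for one particular vector field, under
log-concavity alone. The upper bound in \eqref{eq:i3} comes from a random
perturbation of the Gaussian profile.

Section~\ref{sec:profiles} reduces $\delta$ to a radial problem, which is
solved asymptotically in Sections~\ref{sec:below} and~\ref{sec:above}.
Section~\ref{sec:noise} contains the estimate on removing noise, and
Section~\ref{sec:lines} proves both sides of \eqref{eq:i3}.

\section{Section profiles and radial reduction}\label{sec:profiles}

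Let $G$ be a standard Gaussian vector in $\R^m$, with law $\gamma_m$ and
density $\varphi_m$. Constants $c,C>0$ are absolute unless they carry a
subscript, and may change from line to line. For matrices and tensors,
$|\cdot|$ is the Hilbert--Schmidt norm.

Call a probability density $f$ on $\R^m$ \emph{admissible} if its support is a
convex body on which $f^{1/N}$ is concave. Brunn's concavity principle says
that $f_{K,E}$ is admissible. Conversely, as in \cite{AKM}, an admissible $f$
is the marginal density of the closure of the convex set
\begin{equation}\label{eq:lift}
\{(x,y)\in\operatorname{supp}f\times\R^N:\ |y|\le f(x)^{1/N}\}.
\end{equation}

\begin{lemma}\label{lem:radial}
For $1\le m<n$, the number $\delta(n,m)$ is the infimum of $\dTV(f,\varphi_m)$
over radial admissible densities $f$.
\end{lemma}

\begin{proof}
Admissibility is invariant under invertible affine maps, so the Gaussian law
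may be taken to be standard. Replacing $f$ by its symmetric decreasing
rearrangement does not increase $\|f-\varphi_m\|_1$
\cite[Theorem~3.5]{LL}. By the Brunn--Minkowski inequality,
$s\mapsto\Vol_m\{f^{1/N}>s\}^{1/m}$ is concave on $(0,\sup f^{1/N})$.
Therefore the rearrangement is again admissible.
\end{proof}

The radial admissible densities are those of the form $g(|x|)^N$, where $g$ is
nonincreasing and is concave on its bounded support.

\section{Marginals below half the dimension}\label{sec:below}

The function $r\mapsto e^{-r^2/(2N)}$ is concave up to $r=\sqrt N$ and convex
beyond it. Near this point it differs from its tangent by a cubic term, which
leads to the following limiting problem.

\subsection{Concave approximation of a cubic}

There is a unique pair $0<p<1<q$ with
\begin{equation}\label{eq:pq}
pq=2(p+q)-6,\qquad pe^{-p}=qe^{-q}.
\end{equation}
Indeed, the first equation gives $q=2+2/(2-p)$, and then $pe^{-p}-qe^{-q}$ is
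increasing in $p\in(0,1)$ and changes sign. Numerically, $p\approx0.1659$ and
$q\approx3.0905$. Set
\begin{equation}\label{eq:Cstar}
C_*:=p(q-p)e^{(q-2p)/3},\qquad a:=-\frac{p+q}3,\qquad
P(v):=\frac{v(v-p)(v-q)}3.
\end{equation}
The function $\ell(w):=w^3/3-P(w-a)$ is affine, with slope $a^2-pq/3$. We
write $x_\pm=\max\{\pm x,0\}$.

\begin{lemma}\label{lem:cubic}
For both signs, $\int_a^\infty P(w-a)_\pm e^{-w}\dd w=C_*$. Moreover, every
concave $u:\R\to\R$ satisfies
\[
\max_\pm\int_a^\infty\bigl(u(w)-w^3/3\bigr)_\pm e^{-w}\dd w\ge C_*.
\]
\end{lemma}

\begin{proof}
The first equation in \eqref{eq:pq} gives
$3P(v)e^{-v}=-[v^2(v+3-p-q)e^{-v}]'$. Using also the second, we get
\[
\int_0^\infty P(v)e^{-v}\dd v=0,\qquad
\int_p^qP(v)e^{-v}\dd v=-p(q-p)e^{-p}.
\]
On $(0,\infty)$, the polynomial $P$ is negative exactly on $(p,q)$.
Multiplying by $e^{-a}$ proves the first assertion.

Let $I=(a+p,a+q)$ and $I'=(a,\infty)\setminus I$. Since
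$\int_p^q(v-1)e^{-v}\dd v=0$, both sets have barycenter $a+1$ for the weight
$e^{-w}$. The concave function $u-\ell$ lies above the line through its values
at the endpoints of $I$ on $I$, and below this line on $I'$. Its weighted mean
over $I$ is therefore at least its weighted mean over $I'$. If the former mean
is nonnegative, then $\int_I(u-w^3/3)e^{-w}\dd w\ge C_*$. Otherwise the latter
mean is negative, and $\int_{I'}(w^3/3-u)e^{-w}\dd w\ge C_*$.
\end{proof}

\subsection{Rescaling at the inflection point}

\begin{theorem}\label{thm:below}
Let $m=m(n)\ge1$ satisfy $(n-2m)/\sqrt n\to\infty$. Then
\[
\delta(n,m)=(C_*+o(1))\,\frac{N}{(n-2m)^3}\,\P(\chi_m^2\ge N).
\]
\end{theorem}

\begin{proof}
Put $d=N-m=n-2m$ and $\eta=N/d^3$. Then $n/d^2\to0$ and $\eta\to0$. Introduce
the radial variable $w\ge-d$ by $|x|=\sqrt N(1+w/d)$. Under $\gamma_m$ it has
density $c_nh_n$, where
\[
h_n(w)=\Bigl(1+\frac wd\Bigr)^{m-1}
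\exp\Bigl(-\frac{Nw}d-\frac{Nw^2}{2d^2}\Bigr).
\]
We have $h_n(w)\to e^{-w}$ locally uniformly, and $h_n(w)\le e^{-w}$ for
$w\ge0$. Integration over $w\ge0$ gives $c_n\sim\P(\chi_m^2\ge N)$.

Set
\[
e_n(w)=\exp\Bigl(-\frac wd-\frac{w^2}{2d^2}\Bigr),\qquad
U_n(w)=d^3\Bigl(e_n(w)-1+\frac wd\Bigr).
\]
Then $U_n(0)=U_n'(0)=0$ and $U_n''=(2w+w^2/d)e_n$. Hence $U_n$ is concave on
$[-d,0]$ and convex on $[0,\infty)$, it converges locally in $C^2$ to $w^3/3$,
and $|U_n(w)|\le C|w|^3$ for $|w|\le d$.

Write a nonnegative radial function as $f_n=(2\pi)^{-m/2}e^{-N/2}g_n(w)^N$, so
that $\varphi_m$ corresponds to $g_n=e_n$. Put
\begin{equation}\label{eq:Rn}
u_n=d^3\Bigl(g_n-1+\frac wd\Bigr),\qquad
R_n=\frac1\eta\Bigl(\frac{f_n}{\varphi_m}-1\Bigr)
=\frac1\eta\Bigl[\Bigl(1+\frac{u_n-U_n}{d^3e_n}\Bigr)^N-1\Bigr].
\end{equation}
Along any bounded sequence of points, $R_n$ is bounded if and only if $u_n$
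is bounded, and in that case $R_n=u_n-w^3/3+o(1)$. Also,
\begin{equation}\label{eq:parts}
\int_{\R^m}(f_n-\varphi_m)_\pm=\eta c_n\int(R_n)_\pm h_n\dd w.
\end{equation}

\emph{Lower bound.} Let $f_n$ be radial and admissible, and suppose that along
a subsequence $\dTV(f_n,\varphi_m)/(\eta c_n)$ has a finite limit $T$. Both
integrals on the left of \eqref{eq:parts} equal $\dTV(f_n,\varphi_m)$. Thus,
for each integer $j$ and large $n$, the interval $[2j,2j+1]$ contains a point
where $|R_n|\le C_j$. At these points $g_n>0$ and $u_n$ is bounded in $n$, and
between them $u_n$ is concave. It follows that the $u_n$ are locally bounded
and locally equi-Lipschitz. A further subsequence converges locally uniformly
to a concave $u:\R\to\R$, and then $R_n\to u-w^3/3$. Fatou's lemma and
Lemma~\ref{lem:cubic} give $T\ge C_*$. Now apply Lemma~\ref{lem:radial}.

\emph{Upper bound.} Let $\ell_n(w)=U_n(a)+(a^2-pq/3)(w-a)$, so that
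$\ell_n\to\ell$. Choose
\[
g_n(w)=
\begin{cases}
e_n(w),&-d\le w\le a,\\
\bigl(1-w/d+\ell_n(w)/d^3\bigr)_+,&w\ge a.
\end{cases}
\]
Since $a<0$ and $U_n'(a)\to a^2>\ell_n'$, this function is nonincreasing and
concave on its bounded support for large $n$. We have $R_n=0$ for $w\le a$, and
$R_n\to-P(w-a)$ locally uniformly on $[a,\infty)$.

Let $w_1=a+q+1>0$. For large $n$, the function $U_n-\ell_n$ has positive value
and positive derivative at $w_1$. By convexity it is positive on
$[w_1,\infty)$, so $0\le g_n\le e_n$ there. For $w_1\le w\le d$, Bernoulli's
inequality gives $0\le-R_n\le(U_n-\ell_n)/e_n\le Cw^3$. For $w>d$ we have
$0\le-R_n\le1/\eta\le w^3$. By dominated convergence and
Lemma~\ref{lem:cubic}, both quantities in \eqref{eq:parts} equal
$(C_*+o(1))\eta c_n$. In particular, $\int f_n=1+o(\eta c_n)$. Normalizing
$f_n$ therefore gives an admissible density at distance $(C_*+o(1))\eta c_n$
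from $\varphi_m$.
\end{proof}

\section{Marginals above half the dimension}\label{sec:above}

Let $B\sim\operatorname{Beta}(m,N+1)$. If a random vector has the conical
density proportional to $(1-|x|/R)_+^N$, then its norm has the law of $RB$. A
classical crossing argument shows that every radial admissible density is at
least as concentrated on a logarithmic scale.

\begin{lemma}\label{lem:cross}
Let $Y$ have a radial admissible density, and let $0<b_1<b_2$ with $b_1<1$.
Then there is $R>0$ such that
\[
\P(Rb_1\le|Y|\le Rb_2)\ge\P(b_1\le B\le b_2).
\]
\end{lemma}

\begin{proof}
Choose $R$ so that $D(r):=\P(|Y|\le r)-\P(RB\le r)$ vanishes at $Rb_1$. We can
write $D'(r)=r^{m-1}(g(r)^N-h(r)_+^N)$, with $g$ concave on its support and $h$
affine. The set $\{g>h_+\}$ is an interval. If it meets $(0,Rb_1)$, then on
$[Rb_1,\infty)$ the function $D$ is first nondecreasing and then nonincreasing.
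As $D(\infty)=0$, we obtain $D(Rb_2)\ge0$. If it does not meet $(0,Rb_1)$, then
$D(Rb_1)=0$ forces $g=h$ on $(0,Rb_1)$. Concavity gives $g\le h_+$ everywhere,
and so $D\equiv0$.
\end{proof}

\begin{theorem}\label{thm:above}
If $m<n$ and $m/n\to\alpha\in[1/2,1]$, then
\[
\delta(n,m)\longrightarrow\dTV\bigl(\cN(0,1),\cN(0,2-2\alpha)\bigr).
\]
For $\alpha=1$ the second law is a point mass and the limit is $1$.
\end{theorem}

\begin{proof}
Let $b=\E B=m/(n+1)$. The variable $\sqrt m(B/b-1)$ has variance
$(N+1)/(n+2)$, so it tends to zero in probability if $\alpha=1$. If $\alpha<1$,
Stirling's formula and Scheff\'e's lemma show that it converges in total
variation to $\cN(0,1-\alpha)$. In the same way, $|G|-\sqrt m$ converges in
total variation to $\cN(0,1/2)$. The distance between two radial laws is the
distance between the laws of their norms. The conical density with
$R=\sqrt m/b$ thus gives the upper bound for $\alpha<1$, and for $\alpha=1$ the
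upper bound is trivial.

For the lower bound, fix $x>0$ and apply Lemmas~\ref{lem:radial}
and~\ref{lem:cross} with $b_{1}=b(1-x/\sqrt m)$ and $b_2=b(1+x/\sqrt m)$:
\[
\delta(n,m)\ge\P(b_1\le B\le b_2)-\sup_{R>0}\P(Rb_1\le|G|\le Rb_2).
\]
The distribution function of $\sqrt m\log(|G|/\sqrt m)$ converges uniformly to
that of $\cN(0,1/2)$, and $\sqrt m\log(b_2/b_1)\to2x$. Hence
\[
\liminf\delta(n,m)\ge\cN(0,1-\alpha)([-x,x])-\cN(0,1/2)([-x,x]).
\]
Since $1-\alpha\le1/2$, the supremum over $x>0$ is the total variation distance
between these two laws. Scaling by $\sqrt2$ completes the proof.
\end{proof}

\section{Gaussian approximation under removal of noise}\label{sec:noise}

Throughout this section, $Y$ is a compactly supported log-concave random vector
in $\R^m$. We assume that it is isotropic, that is, $\E Y=0$ and $\Cov(Y)=I$.
Let $W_t$ be an independent standard Brownian motion, and put
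$\Theta_t=tY+W_t$. We write $\E_t$, $\Var_t$, and $\Cov_t$ for moments
conditional on $(\Theta_s)_{s\le t}$. Let $a_t$, $A_t$, and $\kappa_t$ be the
conditional mean, covariance, and third centered moment tensor of $Y$.

This is Eldan's stochastic localization \cite{Eldan}, in the form used in
\cite{LV} and \cite[Section~4]{KP}. We need the following standard facts. The
conditional density of $Y$ is proportional to its original density times
$\exp(\ip{\Theta_t}y-t|y|^2/2)$. The Brascamp--Lieb inequality therefore gives
\begin{equation}\label{eq:BL}
\Var_t h(Y)\le t^{-1}\E_t|\nabla h(Y)|^2,\qquad 0\preceq A_t\preceq t^{-1}I.
\end{equation}
The process $\widetilde W_t=\Theta_t-\int_0^ta_s\dd s$ is a Brownian motion,
and
\begin{equation}\label{eq:sde}
da_t=A_t\dd\widetilde W_t,\qquad dA_t=\kappa_t\dd\widetilde W_t-A_t^2\dd t.
\end{equation}

Define
\[
F_t=(1+t)a_t-\Theta_t,\qquad M_t=(1+t)A_t-I,\qquad\Psi(t)=\E|F_t|^2.
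\]
All three would vanish for a standard Gaussian vector. The decomposition
\begin{equation}\label{eq:decomp}
Y-W_t=F_t+(1+t)(Y-a_t)
\end{equation}
is orthogonal in $L^2$, so
\begin{equation}\label{eq:Psi}
\Psi(t)=(1+t)m-(1+t)^2\,\E\tr A_t\le(1+t)m.
\end{equation}
Put $\phi_j(t)=\E\tr M_t^j$ for $j=2,4$. From \eqref{eq:sde},
\begin{equation}\label{eq:dM}
dF_t=M_t\dd\widetilde W_t,\qquad
dM_t=(1+t)\kappa_t\dd\widetilde W_t-A_tM_t\dd t.
\end{equation}
By compactness of the support, $A_t$ and $\kappa_t$ are bounded continuous
processes. Thus the stochastic integrals below are martingales, and
$\phi_2,\phi_4$ are $C^1$. In particular, $\E F_t=0$ and $\Psi'=\phi_2\ge0$.

\subsection{Two differential inequalities}

The first inequality follows the computation in \cite[Theorem~2.4]{KP}, with
the curvature term retained.

\begin{lemma}\label{lem:order}
Wherever $t>0$ and $\Psi(t)>0$, the function $\nu=t\Psi'/\Psi$ satisfies
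\[
\nu'\ge-\frac{2\nu+t\phi_4/\Psi}{1+t}.
\]
\end{lemma}

\begin{proof}
Let $\sigma=\E\tr(A_tM_t^2)$. By \eqref{eq:dM},
$\phi_2'=(1+t)^2\E|\kappa_t|^2-2\sigma$. For fixed $t$, the vector $F_t$ is a
smooth function $F$ of $\Theta_t$, with first derivative $M_t$ and second
derivative $(1+t)\kappa_t$. The density $e^{-U}$ of $\Theta_t$ satisfies
$\nabla^2U=t^{-1}I-A_t$. Let $\mathcal Lh=\tr\nabla^2h-\ip{\nabla U}{\nabla h}$.
Integration by parts and Bochner's identity, applied to each component of $F$,
give
\[
\phi_2=-\E\ip F{\mathcal LF},\qquad
\E|\mathcal LF|^2=(1+t)^2\E|\kappa_t|^2+\frac{\phi_2}t-\sigma
=\phi_2'+\frac{\phi_2}t+\sigma.
\]
There are no boundary terms, because $e^{-U}$ has Gaussian decay and the other
factors grow polynomially. By the Cauchy--Schwarz inequality,
$\phi_2^2\le\Psi\,\E|\mathcal LF|^2$, and therefore
\[
\nu'=\frac t\Psi\Bigl(\frac{\phi_2}t+\phi_2'-\frac{\phi_2^2}\Psi\Bigr)
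\ge-\frac{t\sigma}\Psi.
\]
Finally, $(1+t)\sigma=\E\tr(M_t^2+M_t^3)\le2\phi_2+\phi_4$.
\end{proof}

In the next proof we order the indices of $\kappa_t$ by the size of the
eigenvalues, as in the arguments of Chen \cite{Chen} and Guan \cite{Guan}.

\begin{lemma}\label{lem:four}
For $t>0$, one has $\phi_4'\le144\,t^{-1}(\phi_2+\phi_4)$.
\end{lemma}

\begin{proof}
Use an orthonormal eigenbasis of $M_t$, with eigenvalues $\mu_i$, and let
$S_i=\{j:|\mu_j|\le|\mu_i|\}$. It\^o's formula gives
\begin{align*}
\phi_4'&=-4\E\tr(A_tM_t^4)
+2(1+t)^2\,\E\sum_{i,j,k}(\mu_i^2+\mu_i\mu_j+\mu_j^2)\kappa_{ijk}^2\\
&\le18(1+t)^2\,\E\sum_i\mu_i^2\sum_{j,k\in S_i}\kappa_{ijk}^2.
\end{align*}
Here we bounded the bracket by $3\max\{\mu_i^2,\mu_j^2,\mu_k^2\}$ and used the
symmetry of $\kappa_t$. Fix $i$, and let $H$ be the matrix with entries
$\kappa_{ijk}$ for $j,k\in S_i$ and zero otherwise. The eigenvalues of $A_t$
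indexed by $S_i$ are at most $\lambda=(1+|\mu_i|)/(1+t)$. With $\zeta=Y-a_t$,
\eqref{eq:BL} gives
\[
|H|^2=\Cov_t(\zeta_i,\ip{H\zeta}\zeta)
\le\sqrt\lambda\,\Bigl(\frac4t\E_t|H\zeta|^2\Bigr)^{1/2}
\le\frac{2\lambda}{\sqrt t}|H|.
\]
Hence $(1+t)^2|H|^2\le4t^{-1}(1+|\mu_i|)^2\le8t^{-1}(1+\mu_i^2)$, and the
assertion follows.
\end{proof}

\subsection{A maximum principle}

\begin{proposition}\label{prop:prop}
Let $T\ge2$, $L\ge145^2$, and $0<\tau\le1/2$, and put $L_0=L(1+T)^4$. If
$\Psi(2\tau)\le m(\tau/T)^{L_0+147}$, then
\[
\Psi(T/2)\le2^{-L}(1+T)m.
\]
\end{proposition}

\begin{proof}
For $0<t\le T$, define
\[
\lambda(t)=\frac{L_0}{(1+t)^4}\in[L,L_0],\qquad
w(t)=\exp\Bigl(-\int_t^T\frac{\lambda(r)}r\dd r\Bigr).
\]
Then $(t/T)^{L_0}\le w(t)\le(t/T)^L$, so it suffices to show that
$\Psi/w\le(1+T)m$ on $[\tau,T]$. Suppose this fails, and let $t$ maximize
$\Psi/w$ on $[\tau,T]$. By \eqref{eq:Psi}, $t<T$. Moreover,
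\begin{equation}\label{eq:big}
\Psi(t)>m(\tau/T)^{L_0}\ge\Psi(2\tau),
\end{equation}
so $t>2\tau$. Maximality now gives
\begin{equation}\label{eq:max}
\nu(t)=\lambda(t),\qquad\nu'(t)\le\lambda'(t),\qquad
\Psi(r)\le(r/t)^{146}\Psi(t)\quad(\tau\le r\le t).
\end{equation}

Choose $s\in[\tau,2\tau]$ with $\phi_2(s)=\Psi'(s)\le\Psi(2\tau)/\tau$. Since
$-I\preceq M_s\preceq s^{-1}I$ and $s\le1$, we have
$\phi_4(s)\le\tau^{-3}\Psi(2\tau)$. The hypothesis and \eqref{eq:big} yield
\[
(t/s)^{144}\phi_4(s)\le T^{-3}m(\tau/T)^{L_0}\le\Psi(t)/t.
\]
Integrate Lemma~\ref{lem:four} from $s$ to $t$, integrate by parts, and use
\eqref{eq:max}. This gives
\begin{align*}
\phi_4(t)&\le(t/s)^{144}\phi_4(s)+144\int_s^tt^{144}r^{-145}\Psi'(r)\dd r\\
&\le\frac{\Psi(t)}t
+144\Bigl(\frac{\Psi(t)}t+145\int_s^tt^{144}r^{-146}\Psi(r)\dd r\Bigr)
\le145^2\,\frac{\Psi(t)}t.
\end{align*}
Lemma~\ref{lem:order} then implies
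$\nu'(t)\ge-3\lambda(t)/(1+t)>\lambda'(t)$, contradicting \eqref{eq:max}.
\end{proof}

\section{One-dimensional marginals in a large subspace}\label{sec:lines}

\subsection{A lower bound for every convex body}

Let $Y\in\R^m$ be an isotropic affine image of $P_EX$, where $m\le n$, and keep
the notation of Section~\ref{sec:noise}. After an affine change of $K$, we may
assume that $X$ is isotropic and that $Y$ consists of its first $m$
coordinates. We use three known results.
\begin{enumerate}
\item $|Y|\le|X|\le n+1$, by \cite[Theorem~4.1]{KLS}.
\item There is an absolute constant $C_0$ such that
$\Var h(Y)\le C_0\E|\nabla h(Y)|^2$ for every isotropic log-concave $Y$ and
every smooth $h$ with $\E h(Y)^2<\infty$. This is the
Kannan--Lov\'asz--Simonovits inequality, proved in \cite[Theorem~1.1]{BKL}
using a criterion of Song and Zhang.
\item Let $Z$ be a scalar multiple of an isotropic log-concave vector. If
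$\E\ip Z{v(Z)}\le S(\E|\nabla v(Z)|^2)^{1/2}$ for all smooth compactly
supported vector fields $v$, then $\Var|Z|^2\le4S^2$. This is the $H^{-1}$
inequality of Barthe and Klartag \cite{BaK}; see also \cite[Eq.~(2)]{CK}.
\end{enumerate}

The ambient dimension $n$ enters the next lemma through the cone construction
used in \cite[Lemma~4.2]{CK}.

\begin{lemma}\label{lem:cone}
For every $t>0$,
\[
\Var|Y|^2+\frac{(4n+10)m^2}{(n+3)(n+4)}
\le4\Bigl[(1+t^{-1})\sqrt m+\sqrt{C_0\Psi(t)}\Bigr]^2.
\]
\end{lemma}

\begin{proof}
Denote the expression in square brackets by $S$. By \eqref{eq:decomp} and the
independence of $W_t$ and $Y$,
\[
\E\ip Y{v(Y)}=\E\ip{F_t}{v(Y)-\E v(Y)}+(1+t)\,\E\sum_i\Cov_t(Y_i,v_i(Y)).
\]
Apply (2) to the first term and \eqref{eq:BL} to the second. We obtain
\begin{equation}\label{eq:dual}
\E\ip Y{v(Y)}\le S(\E|\nabla v(Y)|^2)^{1/2}.
\end{equation}

Let $\Gamma$ be independent of $X$, with density $s^ne^{-s}/n!$ on
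$(0,\infty)$. The density of $(\Gamma X,\Gamma)$ is proportional to $e^{-s}$ on
the convex cone $\{(x,s):s>0,\ x\in sK\}$. Its marginal $Z=\Gamma Y$ is
therefore log-concave. Applying \eqref{eq:dual} to $v(\Gamma\,\cdot)$ for fixed
$\Gamma$ gives
\[
\E\ip Z{v(Z)}
\le S\,\E\Bigl[\Gamma^2\,\E\bigl(|\nabla v(Z)|^2\mid\Gamma\bigr)^{1/2}\Bigr]
\le S(\E\Gamma^4)^{1/2}(\E|\nabla v(Z)|^2)^{1/2}.
\]
By (3), $\E\Gamma^4\,\E|Y|^4-(\E\Gamma^2)^2m^2\le4S^2\E\Gamma^4$. To finish,
divide by $\E\Gamma^4$ and use
\[
\frac{(\E\Gamma^2)^2}{\E\Gamma^4}=\frac{(n+1)(n+2)}{(n+3)(n+4)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:start}
Fix an integer $r\ge1$. If $n$ is sufficiently large and
$\dG(\ip Y\theta)<n^{-r}$ for every $\theta\in S^{m-1}$, then
\[
\bigl|\Var|Y|^2-2m\bigr|\le Cn^{2-r/2},\qquad\Psi(2n^{-4})\le C_rn^{4-r}.
\]
\end{lemma}

\begin{proof}
Couple $\xi=\ip Y\theta$ with some $\xi'\sim\cN(\mu,s^2)$ so that
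$\P(\xi\ne\xi')\le n^{-r}$. Since $\P(|\xi|\le2)\ge3/4$, both $|\mu|$ and $s$
are bounded by an absolute constant. By log-concavity, $\E\xi^{2j}\le C_j$. The
Cauchy--Schwarz inequality gives $|\E\xi^j-\E(\xi')^j|\le C_jn^{-r/2}$. The
cases $j=1,2$ show that $|\mu|+|s^2-1|\le Cn^{-r/2}$. Consequently the
probabilists' Hermite polynomials satisfy
\begin{equation}\label{eq:herm}
|\E H_j(\ip Y\theta)|\le C_jn^{-r/2}\qquad(j\ge1).
\end{equation}
The average of $\E\ip Y\theta^4$ over the sphere is $3\E|Y|^4/(m(m+2))$, so the
case $j=4$ proves the first assertion.

Let $D(t)$ be the relative entropy of $\Theta_t/\sqrt{t(1+t)}$ with respect to
$\gamma_m$. It equals $\frac m2\log(1+t)$ minus the mutual information between
$Y$ and $\Theta_t$. The latter has derivative $\frac12\E\tr A_t$ \cite{GSV}.
Thus $D'=\Psi/(2(1+t)^2)$ by \eqref{eq:Psi}. Since $\Psi$ is nondecreasing,
\begin{equation}\label{eq:PsiD}
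\Psi(2n^{-4})\le4n^4D(4n^{-4}).
\end{equation}

Let $\mathsf h_j$ be the symmetric tensor with
$\ip{\mathsf h_j}{\theta^{\otimes j}}=\E H_j(\ip Y\theta)$ for unit $\theta$,
that is, the mean of the $j$th Hermite tensor of $Y$. Relative entropy is at
most the $\chi^2$-divergence. Mehler's formula and Parseval's identity
therefore give
\[
D(t)\le\sum_{j\ge1}\Bigl(\frac t{1+t}\Bigr)^j\frac{|\mathsf h_j|^2}{j!}.
\]
By polarization, $|\mathsf h_j|\le(e\sqrt n)^j\sup_\theta|\E H_j(\ip Y\theta)|$.
Take $t=4n^{-4}$. By \eqref{eq:herm}, the terms with $j<r$ contribute at most
$C_rn^{-r}$. For the others we use
\[
|H_j(x)|=|\E(x+iG_1)^j|\le(|x|+\sqrt j)^j\le(3n\sqrt j)^j\qquad(|x|\le n+1).
\]
It bounds the $j$th term by $(9e^3n^3t)^j=(36e^3/n)^j$. Hence
$D(4n^{-4})\le C_rn^{-r}$, and \eqref{eq:PsiD} completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for $0<\eps\le1/2$,
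$n\ge n_0(\eps)$, and $m=\lfloor(1/2+\eps)n\rfloor$,
\[
\Delta(n,m)\ge n^{-C\eps^{-5}}.
\]
\end{theorem}

\begin{proof}
Let $T=20/\eps$, and choose $145^2\le L\le C/\eps$ so that
$C_02^{-L}(1+T)\le(\eps/10)^2$. Put $L_0=L(1+T)^4$ and
$r=\lceil4(L_0+147)\rceil+5$. Then $r\le C\eps^{-5}$.

Suppose that $\Delta(n,m)<n^{-r}$. Then some $K$ and $E$ produce a vector $Y$
satisfying the hypothesis of Lemma~\ref{lem:start}. For $n\ge n_0(\eps)$, that
lemma allows us to apply Proposition~\ref{prop:prop} with $\tau=n^{-4}$. Hence
$C_0\Psi(T/2)\le(\eps/10)^2m$. At $t=T/2$, the right side in
Lemma~\ref{lem:cone} is at most $4(1+\eps/5)^2m\le(4+2\eps)m$. By
Lemma~\ref{lem:start}, the left side is
\[
\Bigl(2+\frac{4m}n+o(1)\Bigr)m=(4+4\eps+o(1))m.
\]
This is a contradiction for large $n$.
\end{proof}

\subsection{Random profiles just above the threshold}

We perturb the Gaussian potential by the Hamiltonian of the spherical pure spin
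glass \cite{CS}, and control the perturbation by the usual high-temperature
second moment method. The Hamiltonian is extended from the sphere with
homogeneity two. This choice is what permits the profile to remain admissible
past half the dimension.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that, for $0<\eps\le1/2$,
$n\ge n_0(\eps)$, and $m=\lfloor(1/2+\eps)n\rfloor$,
\[
\Delta(n,m)\le n^{-c\eps^{-1/5}}.
\]
\end{theorem}

\begin{proof}
If $256\eps>24^{-5}$, the $O(1/n)$ bound for the ball \cite{BV} suffices.
Otherwise let $k\ge24$ be the largest even integer with $256\eps\le k^{-5}$.
We show that $\Delta(n,m)\le n^{-k/16}$ for large $n$. Put $\beta=k^{-5/2}/8$.
Then $\eps\le\beta^2/4$, and so
\begin{equation}\label{eq:Nm}
N\ge(1-\beta^2)m.
\end{equation}

\emph{Step 1: the profile.} Let $J\in(\R^m)^{\otimes k}$ have independent
standard Gaussian entries, and define
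\[
\xi(x)=m^{-1/2}|x|^{2-k}\ip J{x^{\otimes k}},\qquad\xi(0)=0.
\]
With $\omega=\ip xy/(|x||y|)$, we have
$\E\xi(x)\xi(y)=m^{-1}|x|^2|y|^2\omega^k$. Set
\[
Q(x)=|x|^2-2\beta\xi(x),\qquad V(x)=\frac{Q(x)}2+\frac{\beta^2|x|^4}{2m},
\qquad\mathcal B=\{|x|^2\le2m\}.
\]
Let $\mu_J$ be the probability measure on $\mathcal B$ with density
proportional to $e^{-V}$. On $\mathcal B$ it is proportional to
$\Lambda\gamma_m$, where
$\Lambda(x)=\exp(\beta\xi(x)-\frac12\beta^2\E\xi(x)^2)$ has mean one.

Let $\mathcal J$ be the closed convex set of those $J$ for which
$|\xi|\le2\sqrt k$ on $S^{m-1}$. For unit vectors,
$\E(\xi(x)-\xi(y))^2\le k|x-y|^2/m$. The Sudakov--Fernique inequality gives
$\E\max_{S^{m-1}}\xi\le\sqrt k$, and Gaussian concentration gives
$\P(J\in\mathcal J)\to1$.

On any plane through the origin, $\xi=\rho^2h(\vartheta)$ in polar coordinates,
where $h$ is a trigonometric polynomial of degree at most $k$. In the polar
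frame, the Hessian has diagonal entries $2h$ and $2h+h''$ and off-diagonal
entry $h'$. For $J\in\mathcal J$, Bernstein's inequality bounds its operator
norm by $2\sqrt k(k^2+k+2)\le4k^{5/2}$. Thus, for $J\in\mathcal J$ and $x\ne0$,
\begin{equation}\label{eq:hess}
I\preceq\nabla^2Q\preceq3I,\qquad\nabla^2V\succeq\tfrac12I,\qquad
\tfrac12|x|^2\le Q(x)\le\tfrac32|x|^2.
\end{equation}

\emph{Step 2: admissibility.} Let $J\in\mathcal J$ and $0\ne x\in\mathcal B$.
Write $H=\nabla^2V(x)$, and let $b=2\beta^2|x|^2x/m$ be the gradient of the
quartic term in $V$. By homogeneity, $Hx=\nabla V+2b$ and
$\ip{Hx}x=Q+3\ip bx$. Consequently
\[
\ip{H^{-1}\nabla V}{\nabla V}=Q-\ip bx+4\ip{H^{-1}b}b
\le Q-\ip bx+8|b|^2\le Q,
\]
because $2\beta^2|x|^2/m\le1/8$. Therefore
$H\succeq N^{-1}\nabla V\otimes\nabla V$ wherever $Q\le N$. This says that
$e^{-V/N}$ is concave on the convex body $\mathcal B\cap\{Q\le N\}$. Hence
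$\mu_J$, conditioned on $\{Q\le N\}$, has an admissible density.

\emph{Step 3: a fixed test set.} Put $\eta=m^{1/2-k/4}$. For a Borel set $S$,
\[
\Var\int_{S\cap\mathcal B}\Lambda\dd\gamma_m
\le\iint\bigl(e^{4\beta^2m\omega^k}-1\bigr)\dd\gamma_m\dd\gamma_m
\le C_k\eta^2.
\]
Indeed, the integrand is at most $4\beta^2m\omega^ke^{4\beta^2m\omega^2}$, and
the density of $\omega$ is at most $C\sqrt m\,e^{-(m-3)\omega^2/2}$. The mean
of the integral on the left is $\gamma_m(S)+O(e^{-cm})$. Chebyshev's
inequality, applied to $S$ and to $\R^m$, gives
\begin{equation}\label{eq:median}
\P\bigl(|\mu_J(S)-\gamma_m(S)|\le C_k\eta\bigr)\ge3/4.
\end{equation}
It also shows that $\int_{\mathcal B}\Lambda\dd\gamma_m\to1$ in probability.

Weighting the law of $J$ by $\Lambda(x)$ shifts the mean of $\xi(x)$ to
$\beta|x|^4/m$. So, with an independent $\zeta\sim\cN(0,1)$,
\[
\E\int_{\{Q>N\}}\Lambda\dd\gamma_m
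=\P\Bigl(|G|^2-\frac{2\beta^2|G|^4}m-\frac{2\beta|G|^2\zeta}{\sqrt m}>N\Bigr)
\le e^{-c_km}.
\]
The last inequality holds for large $m$ by \eqref{eq:Nm}, since $|G|^2/m$ and
$\zeta/\sqrt m$ concentrate exponentially at $1$ and $0$. By Markov's
inequality, with probability tending to one,
\begin{equation}\label{eq:trunc}
\mu_J(Q>N)\le e^{-c_km/2}.
\end{equation}

\emph{Step 4: all directions.} Differentiating in $J$ gives
$\nabla_J\mu_J(S)=\beta\int(\mathbf 1_S-\mu_J(S))\nabla_J\xi\dd\mu_J$, whence
\[
|\nabla_J\mu_J(S)|^2\le4\beta^2m\iint\omega^k\dd\mu_J\dd\mu_J.
\]
Let $J\in\mathcal J$. The measure $\mu_J$ is even and, by \eqref{eq:hess},
$\frac12$-strongly log-concave. Hence $\int\ip x\theta^k\dd\mu_J\le C_k$ for
every unit $\theta$. Also $0\le V\le m$ on $\{|x|\le\sqrt m\}$, so a comparison
of volumes gives $\mu_J(|x|\le e^{-2}\sqrt m)\le e^{-m}$. The double integral
is therefore at most $C_km^{-k/2}$, and $J\mapsto\mu_J(S)$ is
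$C_k\eta$-Lipschitz on the convex set $\mathcal J$.

Extend this function to all $J$ with the same Lipschitz constant. By
\eqref{eq:median}, a median of the extension is within $C_k\eta$ of
$\gamma_m(S)$. Gaussian concentration yields
\[
\P\bigl(J\in\mathcal J,\ |\mu_J(S)-\gamma_m(S)|>C_km\eta\bigr)\le2e^{-m^2/2}.
\]
Apply this to the half-spaces $\{\ip x\theta\le s\}$, where $\theta$ runs over
an $(\eta/\sqrt{2m})$-net of $S^{m-1}$ and $s\in\eta\mathbb Z$ satisfies
$|s|\le2\sqrt m$. There are at most $\exp(C_km\log m)$ of them. We can thus fix
$J\in\mathcal J$ that satisfies \eqref{eq:trunc} and has error at most
$C_km\eta$ on all these sets. Within $\mathcal B$, every half-space with
$|s|\le\sqrt{2m}$ lies between two of them whose thresholds are within $2\eta$
of $s$. It follows that, for every unit $\theta$, the distribution function of
$\ip x\theta$ under $\mu_J$ is uniformly within $\sigma:=C_km\eta$ of the
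standard Gaussian one.

Let $u$ be the density of this marginal. It is log-concave and its variance is
bounded below, so $u\le C$. Hence $u-\varphi_1$ is a function of variation at
most $C$. Cover $[-\sqrt{2m},\sqrt{2m}]$ by consecutive intervals $I$ of length
$\sqrt\sigma$. On each of them,
$\int_I|u-\varphi_1|\le2\sigma+\sqrt\sigma\operatorname{osc}_I(u-\varphi_1)$.
Summing, we obtain
\[
\|u-\varphi_1\|_1\le C\sqrt{m\sigma}+2e^{-m}\le C_km^{5/4-k/8}.
\]
By \eqref{eq:trunc}, conditioning on $\{Q\le N\}$ changes this bound by an
exponentially small amount. By Step~2 and \eqref{eq:lift}, the conditioned
measure is a marginal of a convex body in $\R^n$. Since $m\ge n/2$ and
$5/4-k/8\le-1/4-k/16$, we conclude that $\Delta(n,m)\le n^{-k/16}$ for
large $n$.
\end{proof}

\begin{remark}
We do not claim that the powers $5$ and $1/5$ in \eqref{eq:i3} are optimal. In
the window $n-2m=O(\sqrt n)$, Theorem~\ref{thm:above} shows that
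$\delta(n,m)\to0$, but it does not give the rate.
\end{remark}

\end{document}
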